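# Underwater Doppler Navigation in Unmapped Gravity: When Drift Depends on Explored Volume and Not on Time

Claude

*Autonomous unpublished manuscript*

An Inertial Measurement Unit (IMU) aided by a Doppler Velocity Log (DVL) is normally treated as a dead-reckoning system, whose position error grows without bound unless a map or an external fix is supplied. This paper gives conditions under which the error stays bounded with neither. The Earth rotates, the sensor biases and the DVL scale factor and misalignment are unknown, and gravity is the gradient of an unknown, static, smooth potential. The vehicle moves smoothly away from the poles, makes one calibration manoeuvre, pauses or closes a loop at bounded intervals, and regularly meets a determinant condition on the gravity along its track. We prove that sensor errors of size $\varepsilon$ then leave a position error, relative to the initial pose, of at most $C_\delta NL\varepsilon^{1-\delta}$ for every $\delta\in(0,1)$, provided this bound is at most one. Here $N$ is the number of unit cubes visited and $L$ is the extent of the track. Neither the duration nor the distance travelled enters. Over smooth potentials the bound is optimal up to the factor $\varepsilon^{-\delta}$. Neither the determinant condition nor the existence of a potential can be dropped. The estimator is an ideal one, and the constants are not evaluated.

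**1. INTRODUCTION.** A submerged vehicle receives no satellite signal, and beacons or maps are available only where someone has been before. Elsewhere it relies on an IMU and a DVL, and the accepted limitation of this pair is an error that accumulates for as long as the mission lasts (Kinsey et al., 2006; Paull et al., 2014).

Pan and Wu (2016) showed that the pair can calibrate itself. They used the global observability approach of Wu et al. (2012) to recover the attitude, the inertial biases and the DVL parameters from constant-attitude and turning segments. Calibration without external aid remains an active subject (Yampolsky and Klein, 2026). Their stated aim was autonomous navigation in large unexplored areas, and two obstacles to it remain. Their analysis takes gravity as known, which it is not in such an area, and it leaves the position unobservable. However, their Equation (12) shows that the two sensors together measure the gravity vector. We ask whether this measurement can stop the drift when nothing is known about the field beyond its being a smooth gradient.

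Matching gravity to a prior map is a long-established aid (Jircitano and Dosch, 1991; Everitt et al., 2026), and vector gravimetry from underwater vehicles has also been studied (Roussel et al., 2015). The closest earlier idea is Simultaneous Localisation and Mapping (SLAM) in a potential field. Pasnani (2020) demonstrated gravity-based SLAM in simulation. Kok and Solin (2018) and Skog et al. (2025) used curl-free models of the magnetic field and observed that loop closure limits the error. These works assess algorithms by simulation or experiment. The classical convergence theorem for SLAM concerns a linear model with finitely many identified landmarks (Dissanayake et al., 2001). We know of no time-uniform error bound for an arbitrary track in an unknown potential. One difficulty is that the estimated map can deform together with the estimated track, so that a slow drift goes unnoticed.

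This paper proves such a bound for the nonlinear IMU/DVL system with unknown calibration, under the three motion conditions of Section 2.1 and for small sensor errors. In the usual dead-reckoning bound, *elapsed time is replaced by explored volume*. The reason is that the work of gravity between two points does not depend on the path. This forces the navigation error to be nearly a critical value of one of a limited number of smooth functions. By the quantitative Sard theorem of Yomdin (1983) such values are sparse, and an error that varies continuously cannot travel far through them.

Section 2 sets up the model, proves the bound and derives an ideal observer. Section 3 constructs missions which show that the bound is nearly sharp and that its two essential hypotheses are needed. Section 4 concludes, and the Appendix contains two covering lemmas.

## 2. SYSTEM FORMULATION AND STATE OBSERVABILITY

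2.1. *System Formulation.* Fix units of length and time, and a Cartesian frame attached to the Earth. The Earth turns at the rate $\Omega>0$ about the unit vector $a$. Let $R$ be the body-to-Earth attitude matrix and $p$ the position. Let $w$ and $v$ be the angular and linear velocities relative to the Earth, in body axes, so that

$$\dot R=R\,(w\times),\qquad \dot p=Rv. \tag{1}$$

Gravity, including its centrifugal part, is $g=\nabla W$. Put $n=\Omega R^Ta$ and $\gamma=R^Tg(p)$. The error-free outputs $Y=(y_g,y_a,y_d)$ of the gyroscopes, accelerometers and bottom-locked DVL are

$$y_g=w+n+b_g,\qquad y_a=\dot v+(w+2n)\times v-\gamma+b_a,\qquad y_d=Kv. \tag{2}$$

The biases $b_g,b_a$ are constant, and $K$ is a constant scale factor $k$ times a constant rotation. As in Pan and Wu (2016), the lever arm is taken to be zero. Equation (1) gives

$$\dot n=-w\times n,\qquad \dot\gamma=-w\times\gamma+R^T(\nabla g)Rv. \tag{3}$$

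A *scenario* on $[0,T]$ is a choice of $(R,p,W,b_g,b_a,K)$, all of which are unknown. Fix positive constants $\lambda,\Gamma,M_0,M_1,\dots$ and a window length $T_0\ge1$, and let $T\ge T_0$. A scenario is *admissible* if

$$\|w^{(j)}\|,\ \|v^{(j)}\|,\ \|\nabla^jg\|\le M_j\quad(j\ge0),\qquad \|\nabla g\|\le\Gamma,$$
$$\|b_g\|,\ \|b_a\|,\ k,\ 1/k\le M_0,\qquad \|a\times g(p(t))\|\ge\lambda. \tag{4}$$

The last inequality excludes the poles. The bounds on $g$ are in operator norm on all of $\mathbb R^3$, so $W$ stands for a smooth extension of the potential from the water around the track.

Sensor errors are measured by

$$\|Y\|_*=\sup\Big\{\Big\|\int_JY\,dt\Big\|:\ J\subset[0,T]\text{ an interval of length at most }1\Big\}. \tag{5}$$

This norm accommodates white noise. It also covers arbitrary small errors, such as tides or small variations of the biases and the sound speed.

Let $S_\varphi$ be the rotation through $\varphi$ about $a$, and let $\mathcal G$ be the four-dimensional group of displacements $Gx=S_\varphi x+c$. Replacing $(R,p,W)$ by $(S_\varphi R,Gp,W\circ G^{-1})$ changes neither the outputs nor admissibility. One constant element of $\mathcal G$ is therefore undeterminable, and a known initial pose removes it.

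A *rest* is a time interval of unit length on which $w=v=0$. A *window* is a subinterval of $[0,T]$ of length $T_0$. Let $V$ be a subspace containing all the body velocities $v(t)$. The following conditions are imposed on the true scenario only.

*Condition 1 (Calibration).* The first window contains four rests whose vectors $n_0,\dots,n_3$ satisfy $|\det(n_i-n_0)_{i=1}^3|\ge\lambda$. It also contains finitely many pairs of instants with $p(s_j)=p(t_j)$ such that

$$\max_j\Big\{\|E(t_j)-E(s_j)\|-\Gamma\Big\|\int_{s_j}^{t_j}RDv\,dt\Big\|\Big\}\ge\lambda\big(\|\alpha\|+\|D|_V\|\big) \tag{6}$$

for every $\alpha\in\mathbb R^3$ and every $D=\tilde K^{-1}K-I$ with $\tilde K$ admissible. Here $E=R\big(D\dot v+(w+2n)\times Dv-\alpha\big)$. Remark 1 gives a simple manoeuvre that meets this condition.

*Condition 2 (Alignment).* Every window contains either a rest or a *loop*. A loop is a pair $s<t$ with $p(s)=p(t)=x$ and

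$$\frac2\Omega\Big|\sin\frac{\Omega(t-s)}2\Big|\,|a\cdot g(x)|\ \ge\ \|v(s)\|+\|v(t)\|+\Gamma\int_s^t\|p-x\|\,du+\lambda. \tag{7}$$

The rests and loops may be located anywhere.

*Condition 3 (Excitation).* Every window contains five instants $u_0,\dots,u_4$ with

$$\big|\det\big(m(p(u_i))-m(p(u_0))\big)_{i=1}^4\big|\ge\lambda,\qquad m(x)=\big(g(x),\ (a\times x)\cdot g(x)\big)\in\mathbb R^4. \tag{8}$$

The vector $m$ consists of the force of gravity and its moment about the polar direction. Changing the origin, or applying an element of $\mathcal G$, multiplies $m$ by a constant matrix of determinant one, so (8) is unaffected.

Finally, divide space into a grid of unit cubes. Let $N$ be the number of cubes met by the true track, and let $L$ be one plus its diameter.

2.2. *State Observability Analysis.* Consider a second admissible scenario, marked by tildes, with $\|\tilde Y-Y\|_*\le\varepsilon\le1$. Fix $\delta\in(0,1)$ and put $\eta=\varepsilon^{1-\delta/2}$. Constants written $C$ or implied by $O(\cdot)$ depend only on $\delta,\Omega,\lambda,\Gamma,T_0$ and finitely many $M_j$. They never depend on $T$, $N$, $L$ or the scenarios. We assume that $\eta$ is below a constant of this kind.

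By (1)–(4), all derivatives of the outputs are bounded. On each unit interval, $\tilde Y-Y$ therefore has a primitive $P$ with $\|P\|_\infty\le\varepsilon$ and $\|P^{(r)}\|_\infty\le C$. For $0<h\le1$ and $j<r$ we have the interpolation inequality $h^j\|P^{(j)}\|_\infty\le C(\|P\|_\infty+h^r\|P^{(r)}\|_\infty)$ (DeVore and Lorentz, 1993, Chapter 2). Taking $r\ge8/\delta$ and $h=\varepsilon^{1/r}$ shows that $\tilde Y-Y$ and its first three derivatives are $O(\eta)$ on $[0,T]$.

*Step 1: gyroscope bias.* During a rest, $y_g$ and $y_a$ are constant and $y_d=0$. Hence $\tilde v$ and its first three derivatives are $O(\eta)$. The accelerometer equation then shows that the first two derivatives of $\tilde\gamma$ are $O(\eta)$. By (3), $\tilde w\times\tilde\gamma$ and its derivative are $O(\eta)$.

Differentiating the gyroscope equation gives $\dot{\tilde w}=\tilde w\times\tilde n+O(\eta)$. Thus

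$$\tilde w\times\tilde\gamma=O(\eta),\qquad(\tilde w\times\tilde n)\times\tilde\gamma=O(\eta).$$

The first relation gives $\tilde w=\mu\tilde\gamma+O(\eta)$ for a scalar $\mu$. Since $\|(\tilde\gamma\times\tilde n)\times\tilde\gamma\|\ge\lambda^2\Omega$ by (4), the second gives $\mu=O(\eta)$. So $\tilde w=O(\eta)$, and at every rest

$$\tilde n=n+\beta+O(\eta),\qquad\beta=b_g-\tilde b_g.$$

Both $n$ and $\tilde n$ have length $\Omega$, so $2n\cdot\beta+\|\beta\|^2=O(\eta)$. Subtracting these relations for the four rests of Condition 1 gives $(n_i-n_0)\cdot\beta=O(\eta)$, and hence $\beta=O(\eta)$. This is the sphere argument of Wu et al. (2012), applied to the Earth rate.

*Step 2: attitude difference.* Now $\tilde w-w=n-\tilde n+O(\eta)$ on $[0,T]$. Put $S=\tilde RR^T$ and $\nu=R(n-\tilde n)=\Omega(a-S^Ta)$. From (1),

$$\dot S=S(\nu\times)+O(\eta),\qquad\dot\nu=\Omega\,\nu\times a+O(\eta). \tag{9}$$

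So $\|\nu\|$ changes at a rate $O(\eta)$. By Step 1, $\nu=O(\eta)$ at every rest. Throughout the first window we therefore have $\nu=O(\eta)$ and $S=S(0)+O(\eta)$.

*Step 3: DVL parameters and accelerometer bias.* Put $D=\tilde K^{-1}K-I$ and $\alpha=b_a-\tilde b_a$. The DVL equation gives $\tilde v=v+Dv+O(\eta)$, and the same relation holds for the derivatives. On the first window, subtracting the accelerometer equations and using (1) gives

$$S(0)^T\tilde g(\tilde p)-g(p)=E+O(\eta),\qquad S(0)^T\dot{\tilde p}=\dot p+RDv+O(\eta). \tag{10}$$

At a pair $(s_j,t_j)$ the values of $g(p)$ coincide. The values of $\tilde g(\tilde p)$ differ by at most $\Gamma\|\tilde p(t_j)-\tilde p(s_j)\|$. By (10), the left side of (6) is at most $C\eta$, so $\alpha=O(\eta)$ and $D|_V=O(\eta)$.

Since $v$ and $\dot v$ lie in $V$, both $\tilde v-v$ and its derivative are $O(\eta)$ on the whole of $[0,T]$. The accelerometer equations now give $\tilde\gamma-\gamma=(\tilde n-n)\times v+O(\eta)$. For all $t$, therefore,

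$$\dot{\tilde p}=S\dot p+O(\eta),\qquad S^T\tilde g(\tilde p)=g(p)-\nu\times\dot p+O(\eta). \tag{11}$$

*Step 4: the polar direction stays known.* Take a loop $(s,t)$ at a point $x$, and put $\rho=\|\nu(s)\|$. From $\|\Omega a-\nu\|=\Omega$ we get $a\cdot\nu(s)=\rho^2/(2\Omega)$. By (9), $\nu$ turns about $a$ at the rate $\Omega$, up to $O(\eta)$. Hence

$$\int_s^t\nu\,du=\psi+O(\rho^2+\eta),\qquad\psi\perp a,\qquad\|\psi\|=\frac{2\rho}\Omega\Big|\sin\frac{\Omega(t-s)}2\Big|,$$

and $S(t)-S(s)=S(s)(\psi\times)+O(\rho^2+\eta)$. Because $\psi\perp a$, we have $\|\psi\times g(x)\|\ge\|\psi\|\,|a\cdot g(x)|$.

On the other hand, (11) and an integration by parts give $\tilde p(t)-\tilde p(s)=-\int_s^t\dot S(p-x)\,du+O(\eta)$. The second relation in (11), used at both ends of the loop, then yields

$$\|(S(t)-S(s))g(x)\|\le\rho\Big(\|v(s)\|+\|v(t)\|+\Gamma\int_s^t\|p-x\|\,du\Big)+O(\eta).$$

Comparison with (7) gives $\lambda\rho\le C(\rho^2+\eta)$. So either $\rho\le2C\eta/\lambda$ or $\rho\ge\lambda/(2C)$.

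Choose a rest or a loop in each window $[jT_0,(j+1)T_0]$, beginning with a rest. Between successive choices, $\|\nu\|$ changes by $O(\eta)$. For small $\eta$, induction excludes the second alternative. Hence $\nu=O(\eta)$ on $[0,T]$.

*Step 5: reduction to a slowly varying displacement.* The matrix $S$ is now within $O(\eta)$ of the circle of rotations $S_\varphi$, and $\dot S=O(\eta)$. Projection to the nearest point of that circle is smooth. It gives a smooth angle $\varphi(t)$ with $S=S_\varphi+O(\eta)$. Define $G(t)\in\mathcal G$ by $G(t)x=\tilde p(t)+S_{\varphi(t)}(x-p(t))$. Then $\tilde p=Gp$, and (11) gives

$$\dot\varphi=O(\eta),\qquad\frac d{dt}G(t)x=O(\eta)\big(1+\|x-p(t)\|\big),\qquad\tilde g(Gp)=S_\varphi\,g(p)+O(\eta). \tag{12}$$

Apply $G(0)^{-1}$ to the second scenario, so that $G(0)$ is the identity and $\varphi(0)=0$. If the initial poses agree, this changes nothing.

The first two relations in (12) alone allow attitude and position errors of order $\eta T$ and $\eta TL$. The remaining steps use the third to remove $T$.

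*Step 6: the displacement is nearly a critical value.* Let $Q$ be a visited cube with centre $x_Q$. Describe $G(t)$ by the local coordinates

$$z_Q(t)=\big(G(t)x_Q-x_Q,\ \varphi(t)\big)\in\mathbb R^4.$$

For $z=(c,\varphi)\in\mathbb R^4$ and $X=(x_0,\dots,x_4)\in\mathbb R^{15}$, define

$$U(z,x)=\tilde W(x_Q+c+S_\varphi x)-W(x_Q+x),\qquad F_Q(z,X)=\big(U(z,x_i)-U(z,x_0)\big)_{i=1}^4.$$

The map $F_Q$ does not depend on time. By (4), it and its derivatives of any fixed order are bounded on bounded sets, uniformly in $Q$.

Let $t$ be any instant with $p(t)\in Q$. Put $z=z_Q(t)$ and choose a window $J$ containing $t$. For $u\in J$, the vector $x(u)=p(u)-x_Q$ has length at most $1+M_0T_0$. By (12), $G(t)p(u)=G(u)p(u)+O(\eta)$ and $\varphi(t)=\varphi(u)+O(\eta)$. Consequently $\tilde g(G(t)p(u))=S_{\varphi(t)}g(p(u))+O(\eta)$, and

$$\nabla_xU(z,x(u))=O(\eta),\qquad\nabla_zU(z,x(u))=\big(S_{\varphi(t)}g,\ (a\times x(u))\cdot g\big)+O(\eta), \tag{13}$$

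where $g$ is evaluated at $p(u)$. The main term in the second relation is bounded. It equals $m(p(u))$ multiplied by a matrix of determinant one that does not depend on $u$.

Take $X=(x(u_0),\dots,x(u_4))$, with the instants supplied by Condition 3 in $J$. Then

$$F_Q(z,X)=O(\eta),\qquad\partial_XF_Q(z,X)=O(\eta),\qquad|\det\partial_zF_Q(z,X)|\ge\lambda/2. \tag{14}$$

The first statement follows by integrating the first relation in (13) along the track from $u_0$ to $u_i$. The second is the same relation at the five points. The third follows from the second relation in (13) and from (8).

Thus the equation $F_Q=0$ determines the displacement locally as a function of the five points, and the gradient of this function nearly vanishes whenever the vehicle is in $Q$. Apply Lemma 2 of the Appendix with $60/(r-1)\le\delta/2$. It shows that the set

$$Z_Q=\{z_Q(t):\ t\in[0,T],\ p(t)\in Q,\ \|z_Q(t)\|\le1\}$$

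can be covered by $C\eta^{-\delta/2}$ balls of radius $\eta$, however often and however long the vehicle visits $Q$.

*Step 7: continuity.* Let $t_*\le T$ be the largest time up to which $\|z_Q\|\le1$ for all $N$ visited cubes. For two such cubes, writing $z_Q=(c,\varphi)$, we have

$$z_{Q'}=\big(c+(S_\varphi-I)(x_{Q'}-x_Q),\ \varphi\big). \tag{15}$$

This change of coordinates has Lipschitz constant $O(L)$. At each $t\le t_*$ the vehicle is in some cube $Q$, and then $z_Q(t)\in Z_Q$. So the curve $z_{Q'}([0,t_*])$ is covered by $CN\eta^{-\delta/2}$ balls of radius $CL\eta$. Likewise, $\varphi([0,t_*])$ is covered by $CN\eta^{-\delta/2}$ intervals of length $2\eta$.

Both sets are connected and contain zero, and $\eta^{1-\delta/2}\le\varepsilon^{1-\delta}$. Hence, on $[0,t_*]$,

$$\|z_{Q'}\|\le CNL\varepsilon^{1-\delta},\qquad|\varphi|\le CN\varepsilon^{1-\delta}.$$

If the first bound is less than one, continuity forces $t_*=T$. Finally, $\tilde p-p=c+(S_\varphi-I)(p-x_Q)$ in the current cube, and $\tilde R=S_\varphi R+O(\eta)$.

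Choosing $C_\delta$ large enough to enforce the smallness requirements made along the way, we have proved the following result.

***Theorem 1 (Time-uniform Observability).*** *Let the true scenario be admissible and satisfy Conditions 1–3. For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta,\Omega,\lambda,\Gamma,T_0$ and finitely many $M_j$, with the following property. Suppose that $C_\delta NL\varepsilon^{1-\delta}\le1$ and that another admissible scenario has $\|\tilde Y-Y\|_*\le\varepsilon$. Then, after one constant element of $\mathcal G$ has been applied to that scenario, for all $t\in[0,T]$,*

$$\begin{aligned}
\|\tilde p-p\|&\le C_\delta NL\,\varepsilon^{1-\delta},\\
\|\tilde R-R\|+\|\tilde g(\tilde p)-g(p)\|&\le C_\delta N\,\varepsilon^{1-\delta},\\
\|\tilde v-v\|+\|\tilde b_g-b_g\|+\|\tilde b_a-b_a\|+\|(\tilde K-K)|_V\|&\le C_\delta\,\varepsilon^{1-\delta}.
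\end{aligned} \tag{16}$$

*If the initial poses agree, that element is the identity.*

The following remarks explain how the three conditions can be met.

*Remark 1.* Condition 1 holds, for some $\lambda>0$ and any $\Gamma$, after the following versions of the two segment types of Pan and Wu (2016).

First, turn on the spot and rest at four attitudes $R_i$ with non-coplanar vectors $n_i$. For pairs of these rests the integral in (6) vanishes and $E=-R_i\alpha$. Since $\Omega a\cdot(R_i-R_0)\alpha=(n_i-n_0)\cdot\alpha$, these pairs control $\alpha$.

Second, leave a point from rest at constant attitude along a body direction $e$, come back, and reverse at that point with non-zero acceleration. The integral again vanishes, and $E(t_j)-E(s_j)$ is a non-zero multiple of $RDe$. Two independent directions control all of $D$, because $A=I+D$ is a scaled rotation and so $A(e_1\times e_2)=(Ae_1\times Ae_2)/\|A\|$. If $V$ is a line, one direction is enough. The DVL roll angle is then undetermined but harmless, as in their Remarks 2 and 3.

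*Remark 2.* Away from the equator, (7) is met with a wide margin. For a ten-minute loop at 2 m/s and latitude 45°, the left side is about 4000 m/s. With $\Gamma$ equal to the terrestrial gradient, about $3\times10^{-6}\,\mathrm s^{-2}$, the terms before $\lambda$ on the right add up to about 5 m/s.

*Remark 3.* The generators of $\mathcal G$ are the vector fields $\xi(x)=c+\kappa\,a\times x$, and $\xi\cdot g=(c,\kappa)\cdot m$. The determinant in (8) therefore vanishes for all five-tuples from a set exactly when $\xi\cdot g$ is constant on that set for some $\xi\ne0$.

Suppose $W$ is analytic on a connected open region, as it is in water of uniform density. Either such a $\xi$ exists for the whole region, or every ball in it contains five points with non-zero determinant. In the second case, a mission that passes close enough to these points in every window satisfies Condition 3.

Normal gravity belongs to the first case, with $\xi$ the rotation in longitude. A single anomaly is enough to reach the second. For example, let

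$$W=\frac{\mu_0}{\|x\|}+\frac{\Omega^2}2\|a\times x\|^2+\frac{\mu_1}{\|x-x_*\|},$$

with $\mu_0\mu_1\ne0$ and $x_*$ off the axis. If $\xi\cdot g$ is constant on an open set, it is constant everywhere off the two masses, by analyticity. Boundedness near the masses forces $\xi(0)=\xi(x_*)=0$, and so $\xi=0$.

*Remark 4.* Condition 3 can be examined from the data. Steps 1–5 do not use it, and by (12) they determine the determinant in (8) to within $O(\eta)$.

2.3. *Derived Ideal Observer.* Theorem 1 asks nothing of the second scenario except admissibility and agreement with the data. This suggests the following observer, for a record whose error is at most $\varepsilon$ in the norm (5).

Ideal Observer for Self-calibration and Drift Removal:

1) At time $T$, find any admissible scenario on $[0,T]$ that starts from the known initial pose and whose outputs are within $\varepsilon$ of the record.

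2) Report its pose, velocity and sensor parameters.

The true scenario is a candidate, so the first step has a solution. The observer is not told where the rests, loops or revisits occur.

***Corollary.*** *Under Conditions 1–3, the observer satisfies (16) with $2\varepsilon$ in place of $\varepsilon$, whenever $C_\delta NL(2\varepsilon)^{1-\delta}\le1$. If the sensor errors are independent Gaussian white noises of intensity at most $\sigma^2$, and $T\ge2$ and $0<q\le1/2$, then $\varepsilon=C\sigma\sqrt{\log(T/q)}$ is a valid error level with probability at least $1-q$.*

The first assertion follows from the triangle inequality. For the second, each interval in (5) lies in some $[j,j+2]$ with $j$ an integer. A standard Brownian motion moves by more than $h$ from its value at time $j$ on that interval with probability at most $2e^{-h^2/4}$. A union bound over the nine channels and at most $T+1$ values of $j$ completes the proof.

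In a fixed area, at a fixed confidence level and for small $\sigma$, a prescribed accuracy can thus be held for a time exponential in $\sigma^{-2}$. A dead-reckoning random walk holds it for a time of order $\sigma^{-2}$.

**3. WORST-CASE STUDY.** We now test Theorem 1 against pairs of missions with nearly equal outputs. Given a scenario and a smooth curve $G(t)$ in $\mathcal G$ with angle $\varphi(t)$, put $\tilde R=S_\varphi R$ and $\tilde p=Gp$, and keep the sensor parameters. Then

$$\tilde n=n,\qquad\tilde w=w+\dot\varphi R^Ta,\qquad\tilde v=v+R^TS_\varphi^T\dot Gp. \tag{17}$$

Suppose that $\dot\varphi$, the vector $S_\varphi^T\dot Gp$ and its derivative are $O(\theta)$, and that

$$\tilde g(\tilde p)=S_\varphi\,g(p)+O(\theta). \tag{18}$$

Then, by (2), the outputs differ by $O(\theta)$ at all times. In each construction below, $\theta$ is a small fixed multiple of $\varepsilon$.

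3.1. *Cost of New Territory.* Use coordinates $x^1,x^2,x^3$ with $a$ along the third axis, and centre the cubes at the integer points. Take

$$W=x^1+\frac1{4\pi}\sum_{i=1}^3\cos2\pi x^i.$$

The field $g$ is periodic, and its first component is at least $1/2$. Its three components and the constant function are linearly independent and bounded, while $(a\times x)\cdot g$ is unbounded. By Remark 3, the ball of radius $1/8$ about the origin contains five points with non-zero determinant (8). Fix a smooth manoeuvre in this ball that visits these points and includes the segments of Remark 1. Let it begin and end at rest in the same pose at the centre.

Consider a block of $l_1\times l_2\times l_3$ cubes, with $l_1\ge l_2\ge l_3\ge1$ and $l_1\ge2$. Number their centres $x_1,\dots,x_N$ along a serpentine path whose rows are parallel to the first axis. The vehicle performs the manoeuvre at each centre, and moves to the next by a fixed smooth straight transit. Conditions 1–3 hold if $T_0$ is the duration of two manoeuvres and one transit. Also, $L$ is comparable to $l_1$.

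Let $\varrho_j^\theta(x)=x_j+S_\theta(x-x_j)$. Let $G_1$ be the identity and $G_{j+1}=G_j\circ\varrho_j^\theta$. Then

$$G_{j+1}x-G_jx=\theta\,a\times(x-x_j)+O(N\theta^2\|x-x_j\|). \tag{19}$$

Set $G(t)=G_j$ during the $j$-th manoeuvre. During the following transit set $G(t)=G_j\circ\varrho_j^{\theta s(t)}$, where $s$ is a fixed smooth step from 0 to 1. There $S_\varphi^T\dot Gp=\theta\dot s\,a\times(p-x_j)$, so the corrections in (17) are $O(\theta)$ with all their derivatives.

To construct $\tilde W$, take a smooth function $\chi_0$ that equals 1 on $[-1/4,1/4]$, vanishes outside $[-3/4,3/4]$, and satisfies $\chi_0(s)+\chi_0(s-1)=1$ on $[0,1]$. Put $\chi(x)=\prod_i\chi_0(x^i)$ and

$$\Phi(x)=x+\sum_j\chi(x-x_j)(G_jx-x),\qquad\tilde W=W\circ\Phi^{-1}.$$

By (19), $\Phi$ differs from the identity by $O(NL\theta)$ in each $C^r$ norm. When $NL\theta$ is small, $\Phi$ is a diffeomorphism and $\tilde g$ has uniformly bounded derivatives of each order.

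Near the $j$-th manoeuvre, $\Phi=G_j$. The second scenario therefore also satisfies Conditions 1–3. Near the $j$-th transit,

$$\Phi=G_j+\chi(\cdot-x_{j+1})(G_{j+1}-G_j),$$

which is within $O(\theta)$ of $G_j$ in $C^1$. Since $\tilde g(\Phi(x))=D\Phi(x)^{-T}g(x)$, Equation (18) follows.

At the end of the mission the attitudes differ by the angle $(N-1)\theta$. By (19), the positions differ by

$$\theta\,a\times\sum_j(x_N-x_j)+O(N^2L\theta^2).$$

Because $x_N$ is at the end of a row, the first component of the sum has magnitude $N(l_1-1)/2$. The remainder is negligible when $N\theta$ is small. This proves the following.

***Theorem 2 (Lower Bound).*** *There are constants $\lambda,\Gamma,T_0,M_j$ and $c_0>0$ with the following property. For every block as above and every $\varepsilon>0$ with $NL\varepsilon\le c_0$, there are two admissible scenarios that satisfy Conditions 1–3, visit exactly the cubes of the block, and have the same initial pose and sensor parameters. Their outputs differ by at most $\varepsilon$, their final attitudes by at least $c_0N\varepsilon$, and their final positions by at least $c_0NL\varepsilon$.*

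Any estimator errs by at least half these amounts on one of the two scenarios. The position and attitude bounds in (16) are thus optimal in $N$ and $L$, and optimal in $\varepsilon$ up to $\varepsilon^{-\delta}$.

3.2. *Drift in a Fixed Area.* Take an admissible scenario defined for all $t\ge0$, whose track lies in a compact set $\Sigma$. Let $G_\tau$ be the flow of a non-zero generator $\xi(x)=c+\kappa\,a\times x$. Suppose that some smooth field $\tilde g$ and some $\tau_0>0$ satisfy

$$\tilde g(G_\tau x)=S_{\kappa\tau}\,g(x)\qquad(x\in\Sigma,\ |\tau|\le\tau_0). \tag{20}$$

Put $G(t)=G_{\tau(t)}$ with $\tau(t)=\tau_0s(\theta t)$, where $s$ is again a smooth step from 0 to 1. Then $S_\varphi^T\dot Gp=\dot\tau\,\xi(p)$, and (18) holds exactly. The outputs differ by $O(\theta)$, yet the second pose is eventually displaced by $G_{\tau_0}$. Equation (20) can be arranged in three cases.

(a) *The function $\xi\cdot g$ equals a constant $h$ on a neighbourhood of $\Sigma$.* Then $W(G_\tau x)=W(x)+h\tau$ near $\Sigma$ for small $\tau$. Differentiation in $x$ gives (20) with $\tilde g=g$.

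(b) *The set $\Sigma$ is a smooth simple closed curve on which $\xi\cdot g$ equals a constant $h$, and $\xi$ is nowhere zero on $\Sigma$ or tangent to it.* Let $e(x)$ be the unit vector along the cross product of the tangent and $\xi$. For small $\tau_0$, the map $(x,\tau,u)\mapsto G_\tau(x+ue(x))$ is a diffeomorphism from $\Sigma\times(-2\tau_0,2\tau_0)^2$ onto a neighbourhood of $\Sigma$. In these coordinates put

$$\tilde W=W(x+ue(x))+h\tau.$$

At points of $\Sigma$, the derivatives of $\tilde W\circ G_\tau-W$ along the tangent and along $e$ vanish. Its derivative along $\xi$ is $h-\xi\cdot g=0$. This gives (20). A cut-off function joins $\tilde W$ to $W$ away from the set where $|\tau|\le\tau_0$ and $u=0$.

(c) *The set $\Sigma$ is any smooth simple closed curve, and $\tilde g$ is not required to be a gradient.* The tangent directions of $\Sigma$ form a null set on the sphere, so some constant $\xi$ is nowhere tangent. In the coordinates of (b), put $\tilde g=g(x)$ and cut off as before.

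The field $\tilde g$ does not depend on $\theta$ in any of these cases. Hence we have the following.

***Theorem 3 (Unavoidable Drift).*** *In each of the cases (a)–(c), enlarge $\Gamma$ and the $M_j$ by suitable fixed amounts. Then there is $\tau_0>0$ such that, for every small $\varepsilon>0$, a second scenario satisfies (4), has the same initial pose and sensor parameters, and has outputs within $\varepsilon$ of the true ones for all time. From some time on, its pose is the true pose displaced by $G_{\tau_0}$.*

Case (a) includes the familiar longitude drift in normal gravity, and it persists when the field is known. Case (b) shows that, for a periodic patrol of a simple closed curve satisfying Conditions 1 and 2, Condition 3 is necessary as well as sufficient, apart from the tangency proviso. Case (c) applies even when Conditions 1–3 hold. In the absence of a potential, then, repeating the same circuit for ever does not rule out drift.

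**4. CONCLUSIONS.** Under Conditions 1–3 and for small sensor errors, an IMU and a DVL can calibrate themselves in an unmapped smooth gravity field and keep their position error bounded for missions of any duration in a bounded area. Up to an arbitrarily small loss in the exponent of $\varepsilon$, the worst-case position error is the sensor error multiplied by the volume explored and by the extent of the track.

The result is a limit on what the data determine, and several gaps remain. The constants are not evaluated and may be large for weak anomalies, so no accuracy is claimed for present sensors. No simulation or field test is reported, and no efficient recursive form of the observer is given. We have not settled whether the factor $\varepsilon^{-\delta}$ is necessary. The lower bounds use smooth potentials that need not satisfy the gravitational field equation, and imposing that equation might improve the dependence on $N$.

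## APPENDIX

*Lemma 1* (a weak form of the theorem of Yomdin, 1983): Let $r\ge2$, and let $f$ be a real function on a cube in $\mathbb R^d$. Suppose that the side of the cube and the $C^r$ norm of $f$ are at most $B$. For $0<\eta\le1$, the values of $f$ on $\{\|\nabla f\|\le B\eta\}$ can be covered by $C\eta^{-d/(r-1)}$ intervals of length $\eta$, where $C$ depends only on $d,r,B$.

*Proof.* We recall Yomdin's argument, which uses the following fact (Yomdin and Comte, 2004, Chapter 4). For a polynomial $\Pi$ and a cube of side $\rho$, the part of the cube where $\Pi\le0$ has at most $C$ connected components. Any two points of one component are joined within it by a path of length at most $C\rho$. The constant depends only on the degree and the dimension.

Divide the domain into $C\eta^{-d/(r-1)}$ cubes of side $\rho\le\eta^{1/(r-1)}$. On each, the Taylor polynomial $P$ of degree $r-1$ satisfies $\|\nabla f-\nabla P\|\le C\eta$ and $|f-P|\le C\eta$. The points in question therefore lie in a set $\{\|\nabla P\|^2\le C'\eta^2\}$. On each of its boundedly many components, $P$ varies by at most $C\eta$, and so does $f$. ∎

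*Lemma 2*: Let $r\ge2$, and let $F:\mathbb R^4\times\mathbb R^{15}\to\mathbb R^4$ have $C^r$ norm at most $B'$ on the ball of radius $B+1$ about the origin. For $0<\eta\le1$, let $\mathcal E$ be the set of points $(z,X)$ of norm at most $B$ at which

$$\|F\|\le B\eta,\qquad\|\partial_XF\|\le B\eta,\qquad|\det\partial_zF|\ge1/B.$$

Then the projection of $\mathcal E$ to the variable $z$ can be covered by $C\eta^{-60/(r-1)}$ balls of radius $\eta$, where $C$ depends only on $r,B,B'$.

*Proof.* All constants depend only on $r,B,B'$. We may assume that $\eta$ is small, since otherwise the claim is trivial.

At each point $e\in\mathcal E$, the derivative of $\Theta(z,X)=(F(z,X),X)$ has an inverse of norm at most $C$. The inverse function theorem therefore gives constants $\rho,\rho'>0$, independent of $e$, with the following properties. The map $\Theta$ has a local inverse $(y,X)\mapsto(\zeta(y,X),X)$ on the cube of side $\rho$ centred at $\Theta(e)$. This inverse has $C^r$ norm at most $C$, and its image contains the ball of radius $\rho'$ about $e$. A bounded number of such balls cover $\mathcal E$, so it is enough to treat one of them.

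Since $F(e)=O(\eta)$, the cube meets the plane $y=0$ in a cube of side $\rho$ in $\mathbb R^{15}$. On the latter, put $\Psi(X)=\zeta(0,X)$. For $(z,X)\in\mathcal E$ in the chosen ball, with $y=F(z,X)=O(\eta)$, we have

$$z=\zeta(y,X)=\Psi(X)+O(\eta),$$

$$D\Psi(X)=\partial_X\zeta(y,X)+O(\eta)=-\big((\partial_zF)^{-1}\partial_XF\big)(z,X)+O(\eta)=O(\eta).$$

Apply Lemma 1 with $d=15$ to each of the four components of $\Psi$. Each coordinate of $z$ then lies in one of $C\eta^{-15/(r-1)}$ intervals of length $C\eta$. Taking products of these intervals and subdividing them gives the required cover. ∎
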